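\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Certifying Sample Quality in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Stein discrepancy certifies the accuracy of a sample deterministically, whatever the sample's origin, but its guarantees suffer from the curse of dimensionality. Comparison with a ground-truth sample avoids the curse, but then the ground truth must be trusted. We show that, for Bayesian logistic regression with bounded covariates, a provably accurate ground truth can be built deterministically in quasi-polynomial time. This holds for every dataset, in every dimension, and at any condition number. The reason is that an entire run of the Langevin algorithm needs only polylogarithmically many random bits. We obtain deterministic two-sided measurements of the moment errors, predictive errors, and maximum mean discrepancy of any sample, and a deterministic approximation scheme for the marginal likelihood. We also identify the obstacle for general strongly log-concave targets: for an explicit family of posteriors with condition number two, finding the sign of a mean is complete for promise-BPP.
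\end{abstract}

\section{Introduction}

Exact Markov chains, biased ones, and deterministic schemes all produce a finite sample $Q$ that is meant to stand in for a target $P$. Gorham and Mackey \cite{GM15} asked how far such a sample can be trusted when nothing is known about its origin. Their answer, the Stein discrepancy, is a deterministic function of the sample and the target that provably bounds integration error. Their leading example is the posterior of Bayesian logistic regression,
\begin{equation}\label{eq:logistic}
p(x)\propto e^{-\norm{x}^2/2}\prod_{l=1}^L\sigma(\inner{w_l}{x}),\qquad x\in\R^d,
\end{equation}
where $w_l$ is the $l$-th covariate vector multiplied by its label in $\{\pm1\}$. Driving their discrepancy toward zero takes exponentially many points in $d$, even though polynomially many independent draws estimate every posterior mean well. They also describe the alternative, which is to compare $Q$ with a separate ground-truth sample. In practice the ground truth is a long Markov chain, and it is accurate only with some probability.

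We construct a ground truth that is always accurate. If $\norm{w_l}\le R$ for some $R\ge1$, a deterministic algorithm running in time
\[
\exp\!\big(O(R^2\log^5(2dLR/\eps))\big)
\]
outputs an equally weighted sample whose means, predictive probabilities, and other smooth one-dimensional statistics are all within $\eps$ of those of \eqref{eq:logistic} (Theorem~\ref{thm:main}). The covariates need not be random, sparse, or weakly correlated, and $L$ and $d$ are unrelated. To our knowledge, the deterministic guarantees previously available for arbitrary data took time exponential in $\min(d,L)$.

Section~\ref{sec:quality} sets out the problem. In Section~\ref{sec:derand} we show that the Langevin algorithm tolerates noise of limited independence, and in Section~\ref{sec:computing} we turn this into a ground-truth sample and a set of quality measures. Section~\ref{sec:limits} shows that the same result for all strongly log-concave targets would derandomize every efficient algorithm. Section~\ref{sec:related} treats earlier work, and the proofs are in the appendix.

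\textbf{Notation}\quad We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor, $\nabla^jf$ for the tensor of $j$-th derivatives of $f$, $\gamma$ for a standard Gaussian measure, $\cW_q$ for the $q$-Wasserstein distance, and $\sigma(u)=1/(1+e^{-u})$. Constants hidden by $O(\cdot)$ are absolute. A quantity is quasi-polynomial in $n$ if it is at most $\exp(\log^{O(1)}n)$.

\section{Quality Measures in High Dimensions}\label{sec:quality}

Let $P$ have density $p\propto e^{-V}$, and let $Q$ be a weighted sample of $n$ points. We write $X\sim Q$ and $Z\sim P$. The error of $Q$ over a class $\cH$ of test functions is
\[
d_{\cH}(Q,P)=\sup_{h\in\cH}|\E_Q[h(X)]-\E_P[h(Z)]|.
\]
The three requirements of \cite{GM15} are that a quality measure should (i) recognize good samples, (ii) recognize bad ones, and (iii) be computable at reasonable cost. We want all three with quantitative control in $d$.

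The class $\cH$ must then be smaller than the class of Lipschitz functions. If $\nabla^2V\preceq\kappa I$, then $p\le(\kappa/2\pi)^{d/2}$. Hence $n$ balls of radius $r=(2n)^{-1/d}\sqrt{d/(e\kappa)}$ carry at most half of the mass of $P$, and $\cW_1(Q,P)\ge r/2$. Any measure that controls $\cW_1$, as the classical and graph Stein discrepancies do, inherits this obstruction.

We work instead with the \emph{smooth ridge functions}
\[
\cH_R=\big\{x\mapsto\chi(\inner{a}{x})\ :\ \norm{a}\le R,\ \ \sup\nolimits_u|\chi^{(j)}(u)|\le j!\text{ for all }j\ge1\big\}.
\]
For $R\ge1$ this class contains the coordinates, the predictive probabilities $\sigma(\inner{a}{x})$, the logistic losses, and the waves $\cos(\inner{a}{x}+b)$. It also controls all one-dimensional marginals:
\begin{equation}\label{eq:sliced}
\sup_{\norm{a}=1}\cW_1(\inner{a}{X},\inner{a}{Z})\le\big(2+d_{\cH_R}(Q,P)\big)/R.
\end{equation}
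To see this, take a $1$-Lipschitz $f$ and a standard normal $G$, and put $\chi(u)=R\,\E f((u+G)/R)$. Then $|\chi^{(j)}|\le\sqrt{(j-1)!}$ and $|f(u)-\chi(Ru)/R|\le1/R$.

Our goal is a deterministic sample $Q^*$ with $d_{\cH_R}(Q^*,P)\le\eps$. A pseudorandom set for the Gaussian prior does not provide one by reweighting. The total weight $\E_\gamma\prod_l\sigma(\inner{w_l}{x})$ is typically exponentially small, so additive guarantees under the prior say nothing about the posterior.

\section{Derandomizing the Langevin Algorithm}\label{sec:derand}

We regard the unadjusted Langevin algorithm
\begin{equation}\label{eq:ula}
X_0=0,\qquad X_{t+1}=X_t-\eta\nabla V(X_t)+\sqrt{2\eta}\,g_t,\qquad 0\le t<T,
\end{equation}
as a deterministic function of its noise $g=(g_0,\dots,g_{T-1})\in\R^N$, where $N=dT$. The argument has three steps.
\begin{enumerate}
\item Identify targets whose higher derivatives are dominated by their curvature.
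\item Bound every derivative of $g\mapsto X_t(g)$ in Frobenius norm, uniformly in $d$, $L$, and $t$. Under a small Gaussian perturbation of $g$, the trajectory is then close to a polynomial of low degree.
\item Show that the trajectory stays close to the same polynomial under any perturbation with the same low-order moments.
\end{enumerate}

\subsection{Identifying a Class of Targets}

Fix $R\ge1$ and $\alpha\in(0,1]$. We call $P$ \emph{$(R,\alpha)$-admissible} if
\[
V(x)=\tfrac12\norm{x}^2+\sum_{l=1}^L\phi_l(\inner{w_l}{x}),\qquad \norm{w_l}\le R,\qquad \phi_l\in C^\infty(\R),\qquad|\phi_l'|\le1,
\]
and there are functions $D_l:\R\to[0,1]$ such that, for all $j\ge1$ and all $x$,
\begin{equation}\label{eq:admissible}
|\phi_l^{(j+1)}|\le j!\,D_l
\qquad\text{and}\qquad
\nabla^2V(x)\succeq\alpha\Big(I+\sum_{l}D_l(\inner{w_l}{x})\,w_lw_l^\top\Big).
\end{equation}
In particular $\alpha I\preceq\nabla^2V\preceq\kappa I$, where from now on $\kappa=1+LR^2$.

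\emph{Logistic regression.} The posterior \eqref{eq:logistic} is $(R,1)$-admissible, with $\phi_l=-\log\sigma$ and $D_l=\sigma'$. Indeed, by induction $\sigma^{(j)}$ is a signed sum of $j!$ terms $\sigma^a(1-\sigma)^b$ with $a,b\ge1$ and $a+b=j+1$. Hence $|\sigma^{(j)}|\le j!\,\sigma'$.

\emph{Gaussian process classification.} With a logistic link and a kernel bounded by $R^2$, factoring the kernel matrix puts the posterior in the form \eqref{eq:logistic}.

\emph{Ising models.} The $\phi_l$ need not be convex. Given $0\preceq J\preceq(1-\delta)I$ and $\theta\in\R^L$, let $w_l$ be the columns of $2J^{1/2}$, and let $\phi_l(u)=-\log(2\cosh(\theta_l+u/2))$. Then $\phi_l'(u)=\frac12-\sigma(2\theta_l+u)$, and the target is $(2,\delta/2)$-admissible with $D_l\equiv\frac14$. This is the Hubbard--Stratonovich transform of the Ising model with couplings $J$ and fields $\theta$ (compare \cite{BB19}).

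\subsection{Bounding the Derivatives of the Trajectory}

The following bounds are pathwise relatives of the Stein factors used in \cite{GM15,MG16}. They hold at every order and depend on neither $d$ nor $L$.

\begin{proposition}[Dimension-free Derivative Bounds]\label{prop:deriv}
Let $P$ be $(R,\alpha)$-admissible, let $\eta\le1/\kappa$, and put $\Lambda=9R\alpha^{-3/2}$. For all $j\ge1$, $t\le T$, $\norm{a}\le R$, and $g\in\R^N$,
\[
\norm{\nabla_g^j\inner{a}{X_t(g)}}\le j!\,\Lambda^j.
\]
\end{proposition}

Each data point forces the higher derivatives of the trajectory at most in proportion to the curvature that it adds. An energy estimate lets the curvature absorb the forcing.

\subsection{Replacing the Noise}

Proposition~\ref{prop:deriv} does not by itself allow a change of noise. Taylor's remainder in a typical direction $y\in\R^N$ carries the factor $\norm{y}^j\approx N^{j/2}$. A truncated Hermite expansion avoids that factor, but it is accurate only for Gaussian $y$. Approximating each step of \eqref{eq:ula} by a polynomial and composing gives a degree exponential in $T$.

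We therefore truncate the Hermite expansion of the \emph{whole trajectory} and substitute the result into \eqref{eq:ula}. The residual involves only one application of $\nabla V$, so it is nearly a low-degree polynomial. Its mean square is thus small under every law with the right moments. Since \eqref{eq:ula} is stable, a small residual keeps the truncation close to the true trajectory under those laws as well.

\begin{proposition}[Noise Replacement]\label{prop:replace}
In the setting of Proposition~\ref{prop:deriv}, let $k\ge2$ be an integer and $B\ge32\Lambda^2k^2$. Let $G\sim\gamma$ in $\R^N$, and let $Y$ have the same moments as $G$ up to degree $2k^2$. Then, for every $g\in\R^N$ and $h\in\cH_R$,
\[
\big|\E h(X_T(g+Y/\sqrt B))-\E h(X_T(g+G/\sqrt B))\big|\le8RT\sqrt d\;2^{-k}.
\]
\end{proposition}

The dimension and the number of steps appear only as polynomial factors, so $k$ may be logarithmic.

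\section{Computing Quality Measures}\label{sec:computing}

We assume that $R$ and $\alpha$ are given, and that $w_l$, $\phi_l$, and $\phi_l'$ can be evaluated to $b$ digits in time polynomial in $b$ and the input length. This holds in the three examples. Running times count bit operations and omit a factor polynomial in the input length. For $\eps\in(0,1)$ we put
\[
\lambda=\log\big(2dLR/(\alpha\eps)\big).
\]

\subsection{A Ground-truth Sample}

A standard Gaussian vector is the normalized sum of $B$ independent ones, and Proposition~\ref{prop:replace} lets us replace the summands one at a time. This leads to the generator that Kane \cite{Kane11} introduced for polynomial threshold functions. With $\rho=LR+\sqrt{d/\alpha}$, set
\begin{equation}\label{eq:params}
\eta=\frac1d\Big(\frac{\alpha\eps}{8R\kappa}\Big)^2,\qquad
T=\Big\lceil\frac1{\alpha\eta}\log\frac{4R\rho}{\eps}\Big\rceil,\qquad
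B=\lceil32\Lambda^2k^2\rceil.
\end{equation}
Here $k\ge2$ is the least integer with $32BRT\sqrt d\le\eps2^k$. Let $m$ be the least integer with $32\Lambda N\sqrt B\le\eps2^{m/2}$, and let $\Phi$ be the standard normal distribution function.

\begin{algorithm}[h]
\caption{Deterministic Ground-truth Sample}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries input:} an $(R,\alpha)$-admissible target and an accuracy $\eps$
\STATE Identify $\F_{2^m}$ with $\{0,\dots,2^m-1\}$, and fix distinct $z_1,\dots,z_N\in\F_{2^m}$
\FOR{each tuple $(f_1,\dots,f_B)$ of polynomials over $\F_{2^m}$ of degree less than $2k^2$}
\STATE Let $g\in\R^N$ have $i$-th coordinate $B^{-1/2}\sum_{b=1}^B\Phi^{-1}\big((f_b(z_i)+\frac12)/2^m\big)$
\STATE Run \eqref{eq:ula} and record $X_T(g)$ to within distance $\eps/(8R)$
\ENDFOR
\RETURN the empirical distribution $Q^*$ of the recorded points
\end{algorithmic}
\end{algorithm}

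\begin{theorem}[Deterministic Ground Truth]\label{thm:main}
For every $(R,\alpha)$-admissible target $P$ and every $\eps\in(0,1)$, Algorithm~\ref{alg:main} runs in time $\exp(O(R^2\alpha^{-3}\lambda^5))$ and returns a sample with
\[
d_{\cH_R}(Q^*,P)\le\eps.
\]
Each point of $Q^*$ is one run of the Langevin algorithm on a seed of $O(R^2\alpha^{-3}\lambda^5)$ bits. The noise vectors depend only on $(d,L,R,\alpha,\eps)$, and not on the data.
\end{theorem}

For logistic regression $\alpha=1$, so the condition number, which can be of order $LR^2$, enters only through $\lambda$. Since $R$ may always be enlarged, \eqref{eq:sliced} shows that $Q^*$ can also match every one-dimensional marginal to any fixed Wasserstein accuracy in quasi-polynomial time.

\subsection{Measuring an Arbitrary Sample}

In their logistic regression experiment, Gorham and Mackey checked their discrepancy against mean, second moment, and predictive errors, estimated from a long surrogate chain. They set aside the maximum mean discrepancy (MMD) because it needs expectations under $P$. All four can now be certified.

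\begin{corollary}[Two-sided Quality Measures]\label{cor:measures}
Given an $(R,\alpha)$-admissible $P$ and any rational weighted sample $Q$, a deterministic algorithm computes each of
\[
\norm{\E_QX-\E_PZ},\qquad\norm{\E_QXX^\top-\E_PZZ^\top},\qquad
\max_l|\E_Q\sigma(\inner{w_l}{X})-\E_P\sigma(\inner{w_l}{Z})|
\]
to within $\eps$ in time $\exp(O(R^2\alpha^{-3}\lambda^5))$. It computes $\mathrm{MMD}(Q,P)$ for the Gaussian kernel $\exp(-\norm{x-y}^2/2d)$ to within $\eps$ in time $\exp(O(R^2\alpha^{-3}\lambda^6))$.
\end{corollary}

This MMD metrizes weak convergence \cite{SBSM23}, and its mean square on $n$ independent draws from $P$ is at most $1/n$ in every dimension. Because the guarantee is two-sided, it meets requirements (i) and (ii) together. It also ranks correctly any two samples whose errors differ by more than $2\eps$.

\subsection{Marginal Likelihoods}

\begin{corollary}[Normalizing Constants]\label{cor:evidence}
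For an $(R,\alpha)$-admissible target, a deterministic algorithm computes $\mathcal Z=\E_\gamma\exp(-\sum_l\phi_l(\inner{w_l}{x}))$ to within a factor $e^{\pm\eps}$ in time $\exp(O(R^2\alpha^{-3}\lambda^5))$.
\end{corollary}

For \eqref{eq:logistic}, $\mathcal Z$ is the marginal likelihood. In the Ising example it is the partition function $\sum_{s\in\{\pm1\}^L}\exp(\frac12s^\top Js+\inner{\theta}{s})$, under the spectral condition for which rapid mixing was proved in \cite{EKZ22}.

\section{Limits of Certification}\label{sec:limits}

Randomized algorithms handle all well-conditioned strongly log-concave targets, and one may hope that Theorem~\ref{thm:main} extends as far. For a nonempty polytope $\cK\subset\R^d$, given by a list of rational inequalities, let $P_\cK$ have density
\[
p_\cK(x)\propto\exp\big(-\tfrac12\norm{x}^2-\tfrac12\operatorname{dist}(x,\cK)^2\big).
\]
This is the posterior of a Gaussian mean under a distance-to-set prior \cite{PX22}. Its score is $\operatorname{proj}_\cK(x)-2x$, which is computable in polynomial time \cite{KTK80}. For every $\cK$, the potential is $1$-strongly convex and has a $2$-Lipschitz gradient.

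Recall that prBPP and prP are the classes of promise problems solvable in randomized and in deterministic polynomial time.

\begin{theorem}[Completeness of Posterior Means]\label{thm:hard}
Given $\cK$, deciding whether $\E_{P_\cK}[Z_1]\ge\frac12$ or $\E_{P_\cK}[Z_1]\le-\frac12$ is complete for $\mathrm{prBPP}$ under deterministic polynomial-time reductions.
\end{theorem}

The obstacle remains if a sample is supplied and only has to be checked. Call a deterministic algorithm a \emph{certifier} if it accepts a pair $(\cK,Q)$ only when $|\E_QX_1-\E_{P_\cK}Z_1|<\frac12$. Thresholding any Stein discrepancy that provably bounds this error gives a certifier.

\begin{corollary}[Certifiers Imply Circuit Lower Bounds]\label{cor:barrier}
Suppose that a quasi-polynomial-time certifier accepts, for each $\cK$, at least one sample of quasi-polynomial description length. Then $\mathrm{NEXP}\not\subset\mathrm{P/poly}$. On the other hand, if $\mathrm{prBPP}=\mathrm{prP}$, some polynomial-time certifier accepts every sample with $|\E_QX_1-\E_{P_\cK}Z_1|\le\frac14$.
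\end{corollary}

\section{Discussion of Related Work}\label{sec:related}

We have shown that sample quality for logistic posteriors can be certified in quasi-polynomial time. The result has three limitations. The time is not polynomial, and the constants are far from practical. The exponent contains $R^2$, so covariates of polynomially large norm are not covered. Finally, our measures are not Stein discrepancies, since they evaluate the score away from the sample being judged.

The Stein discrepancy of \cite{GM15} was extended to other diffusions in \cite{GDVM19}; see \cite{LMO26} for a survey. Kernel Stein discrepancies decay quickly on good samples, but the known conversions into integration error have $d$ in an exponent \cite{GM17,KBGM22}. For deterministic algorithms with only oracle access, exponential lower bounds are known for volumes \cite{BF87} and smooth integrands \cite{HNUW14}. Guarantees for the Laplace approximation need many more observations than parameters \cite{Kat23}, and those for mean-field approximation need weak interactions \cite{LMY24}. Barvinok \cite{Bar26} treats Gaussian integrals built from functions of few coordinates, and Feng et al.\ \cite{FGWWY23} derandomize local Markov chains on sparse structures. Moment-matching and quasi-random noise for diffusions appear in \cite{LV04,Liu23}, where the emphasis is on rates in fixed dimension.

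Our generator is Kane's \cite{Kane11}, and the strategy of analyzing one small summand at a time follows \cite{Kane11,OST20,KM22}. Those papers treat threshold functions of low-degree polynomials, and \cite{HKM12} treats intersections of halfspaces with additive error. The new step here is the residual argument, which handles a recursion of polynomial depth. It recalls Braverman's idea \cite{Bra10} of controlling the errors of an approximating polynomial by a second approximation. The first condition in \eqref{eq:admissible} is an all-orders form of Bach's self-concordance \cite{Bach10}. Frobenius bounds on the third derivatives of ridge potentials were used in \cite{CG23}.

The proof of Theorem~\ref{thm:hard} simulates a circuit by a linear program with a constant margin. Hrube\v{s} obtained such simulations for formulas \cite{Hru12}, and for circuits with some positive margin \cite{Hru20}. Our construction combines local consistency constraints in the style of Sherali and Adams \cite{SA90} with the low-degree encoding of \cite{BFLS91}. The search for a first point of disagreement is familiar from refereed games \cite{FK97}.

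\appendix

\section{Proof of Proposition~\ref{prop:deriv}: Dimension-free Derivative Bounds}

Fix $g$, and write $H_t=\nabla^2V(X_t)$, $u_{tl}=\inner{w_l}{X_t}$, and $D_{tl}=D_l(u_{tl})$. For a sequence $\xi=(\xi_0,\dots,\xi_T)$ in $\R^d$, let
\[
\norm{\xi}_*^2=\max\Big(\max_{t\le T}\norm{\xi_t}^2,\ \ \eta\sum_{t<T}\xi_t^\top H_t\xi_t\Big).
\]

\paragraph{An energy estimate.}
Suppose that $\xi_0=0$ and
\begin{equation}\label{eq:linear}
\xi_{t+1}=\xi_t+\eta(F_t-H_t\xi_t).
\end{equation}
Since $\eta I\preceq H_t^{-1}$,
\begin{align*}
\norm{\xi_{t+1}}^2&\le\norm{\xi_t}^2+2\eta\inner{\xi_t}{F_t-H_t\xi_t}+\eta(F_t-H_t\xi_t)^\top H_t^{-1}(F_t-H_t\xi_t)\\
&=\norm{\xi_t}^2-\eta\,\xi_t^\top H_t\xi_t+\eta\,F_t^\top H_t^{-1}F_t.
\end{align*}
Summing over $t$ gives
\begin{equation}\label{eq:energy}
\norm{\xi}_*^2\le\eta\sum_{t<T}F_t^\top H_t^{-1}F_t.
\end{equation}
By \eqref{eq:admissible}, every $v\in\R^d$ satisfies
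\begin{equation}\label{eq:curv}
\sum_lD_{tl}\inner{w_l}{v}^2\le\alpha^{-1}v^\top H_tv.
\end{equation}
If $F_t=\sum_lD_{tl}c_{tl}w_l$, then \eqref{eq:curv} and the Cauchy--Schwarz inequality give $\inner{F_t}{v}^2\le\alpha^{-1}(\sum_lD_{tl}c_{tl}^2)\,v^\top H_tv$. Taking $v=H_t^{-1}F_t$ and using \eqref{eq:energy}, we obtain in this case
\begin{equation}\label{eq:energy2}
\norm{\xi}_*^2\le\alpha^{-1}\eta\sum_{t<T}\sum_lD_{tl}c_{tl}^2.
\end{equation}

\paragraph{A recursion for the derivatives.}
For a tensor $A\in(\R^N)^{\otimes j}$, let $\nabla^jX_t[A]\in\R^d$ be the contraction of $\nabla^j_gX_t$ with $A$. Define
\[
M_j=\sup_{\norm{A}=1}\big\|(\nabla^jX_t[A])_{t\le T}\big\|_*.
\]
The two parts of $\norm{\cdot}_*$, together with \eqref{eq:curv}, give for $\norm{a}\le R$ and all $A$
\begin{equation}\label{eq:two}
\norm{\nabla^j\inner{a}{X_t}}\le RM_j,\qquad
\eta\sum_{t<T}\sum_lD_{tl}\inner{A}{\nabla^ju_{tl}}^2\le\alpha^{-1}M_j^2\norm{A}^2.
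\end{equation}

For $j=1$, the sequence $\nabla X_t[A]$ solves \eqref{eq:linear} with $F_t=\sqrt{2/\eta}\,A_t$, where $A=(A_0,\dots,A_{T-1})$. Thus \eqref{eq:energy} gives $M_1\le\sqrt{2/\alpha}$.

Now let $j\ge2$ and $\norm{A}=1$. By Fa\`a di Bruno's formula, $\nabla^jX_t[A]$ solves \eqref{eq:linear} with
\[
F_t=-\sum_lw_l\sum_{|\pi|\ge2}\phi_l^{(|\pi|+1)}(u_{tl})\,c^\pi_{tl},\qquad
c^\pi_{tl}=\Big\langle A,\bigotimes_{S\in\pi}\nabla^{|S|}u_{tl}\Big\rangle.
\]
Here $\pi$ ranges over the partitions of $\{1,\dots,j\}$ with at least two blocks, and the factor for a block $S$ occupies the tensor positions in $S$. By \eqref{eq:admissible}, $F_t=\sum_lD_{tl}c_{tl}w_l$ with $|c_{tl}|\le\sum_{|\pi|\ge2}|\pi|!\,|c_{tl}^\pi|$.

Fix $\pi$ and one of its blocks $S_1$. Let $A_\iota$ be the slices of $A$ obtained by fixing the indices $\iota$ outside $S_1$, so that $\sum_\iota\norm{A_\iota}^2=1$. The Cauchy--Schwarz inequality in $\iota$ and the first bound in \eqref{eq:two} give
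\[
(c_{tl}^\pi)^2\le\Big(\prod_{S\ne S_1}RM_{|S|}\Big)^2\sum_\iota\inner{A_\iota}{\nabla^{|S_1|}u_{tl}}^2.
\]
Applying the second bound in \eqref{eq:two} to each slice, we find
\[
\Big(\eta\sum_{t<T}\sum_lD_{tl}(c_{tl}^\pi)^2\Big)^{1/2}\le\alpha^{-1/2}M_{|S_1|}\prod_{S\ne S_1}RM_{|S|}.
\]
Now \eqref{eq:energy2} and the triangle inequality yield
\[
RM_j\le\alpha^{-1}\sum_{|\pi|\ge2}|\pi|!\prod_{S\in\pi}RM_{|S|}.
\]

\paragraph{Solving the recursion.}
Put $b_j=RM_j/(\alpha\,j!\,\Lambda^j)$. The factor $|\pi|!$ orders the blocks of $\pi$, and $\alpha\le1$, so
\[
b_1\le\frac{\sqrt2}{9}\le\frac16,\qquad b_j\le\sum_{i\ge2}\ \sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}b_{j_1}\cdots b_{j_i}\quad(j\ge2).
\]
If $b_1+\dots+b_{j-1}\le\frac13$, then $b_1+\dots+b_j\le\frac16+\sum_{i\ge2}3^{-i}=\frac13$. By induction every $b_j$ is at most $\frac13$. Hence $RM_j\le j!\Lambda^j$, and \eqref{eq:two} completes the proof. \qed

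\section{Proof of Proposition~\ref{prop:replace}: Noise Replacement}

Let $\Pi_j$ be the orthogonal projection in $L^2(\gamma)$ onto the polynomials of degree less than $j$. We first record a standard estimate, based on Zakai's moment inequality for stochastic integrals \cite{Zak67}.

\begin{lemma}[Hermite Remainder]\label{lem:hermite}
If $f:\R^N\to\R$ has bounded derivatives of all positive orders, then for $q\ge2$ and $j\ge1$,
\[
\norm{f-\Pi_jf}_{L^q(\gamma)}\le\frac{q^{j/2}}{\sqrt{j!}}\,\sup_y\norm{\nabla^jf(y)}.
\]
\end{lemma}

\begin{proof}
Let $\tilde f=f-\Pi_jf$. Gaussian integration by parts gives $\E_\gamma\nabla^i\tilde f=0$ for $i<j$, and $\nabla^j\tilde f=\nabla^jf$. For a Brownian motion $(W_s)$ in $\R^N$, the martingales $U^i_s=\E[\nabla^i\tilde f(W_1)\mid W_s]$ satisfy $dU_s^i=U_s^{i+1}dW_s$, and $U^i_0=0$ for $i<j$. It\^o's formula and H\"older's inequality give
\[
\frac{d}{ds}\norm{U_s^i}_{L^q}^q\le\frac{q(q-1)}2\norm{U_s^i}_{L^q}^{q-2}\norm{U_s^{i+1}}_{L^q}^2.
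\]
Hence $\norm{U_s^i}_{L^q}^2\le q\int_0^s\norm{U_{s'}^{i+1}}_{L^q}^2\,ds'$ for $i<j$. Iterating from $i=j-1$ down to $i=0$ proves the claim.
\end{proof}

Fix $g$, and regard $X_t=X_t(g+y/\sqrt B)$ as a function of $y$. Let $\nu$ be the law of $Y$. Define $p_t=\Pi_kX_t$ coordinatewise, so that $p_0=0$.

\paragraph{Approximation under Gaussian noise.}
Let $\norm{a}\le R$, $f=\inner{a}{X_t}$, and $1\le j\le k$. Proposition~\ref{prop:deriv} and Lemma~\ref{lem:hermite} give
\[
\norm{f-\Pi_jf}_{L^{2k}(\gamma)}\le(2k)^{j/2}\sqrt{j!}\,(\Lambda/\sqrt B)^j\le(\sqrt2\,k\Lambda/\sqrt B)^j\le4^{-j}.
\]
Using this with $j=k$ and with $j=1$, we obtain
\begin{equation}\label{eq:gauss}
\norm{X_t-p_t}_{L^2(\gamma)}\le\sqrt d\,4^{-k},\qquad
\big\|\inner{a}{p_t}-\E_\gamma\inner{a}{p_t}\big\|_{L^{2k}(\gamma)}\le\tfrac12.
\end{equation}

\paragraph{Approximating one nonlinearity.}
Suppose that $|\chi^{(k)}|\le k!$ on $\R$. Put $u=\inner{a}{p_t}$ and $\bar u=\E_\gamma u$, and let $\tilde\chi$ be the Taylor polynomial of $\chi$ at $\bar u$ of degree $k-1$. Then $|\chi(u)-\tilde\chi(u)|^2\le(u-\bar u)^{2k}$ for every $y$. The right side is a polynomial in $y$ of degree at most $2k^2$, so it has the same mean under $\nu$ and $\gamma$. By \eqref{eq:gauss},
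\begin{equation}\label{eq:taylor}
\norm{\chi(u)-\tilde\chi(u)}_{L^2(\mu)}\le2^{-k}\qquad\text{for }\mu\in\{\gamma,\nu\}.
\end{equation}

\paragraph{Transferring the residual.}
The map $\Psi(x)=x-\eta\nabla V(x)$ is $1$-Lipschitz. Define
\[
r_t=p_{t+1}-\Psi(p_t)-\sqrt{2\eta}\,(g_t+y_t/\sqrt B).
\]
Subtracting \eqref{eq:ula} gives the pointwise identity
\begin{equation}\label{eq:error}
p_{t+1}-X_{t+1}=\Psi(p_t)-\Psi(X_t)+r_t.
\end{equation}
With \eqref{eq:gauss}, it shows that $\norm{r_t}_{L^2(\gamma)}\le2\sqrt d\,4^{-k}$.

The only nonpolynomial term in $r_t$ is $\eta\sum_lw_l\phi_l'(\inner{w_l}{p_t})$. Replace each $\phi_l'$ by its Taylor polynomial as above, and call the result $\tilde r_t$. By \eqref{eq:taylor},
\[
\norm{r_t-\tilde r_t}_{L^2(\mu)}\le\eta LR\,2^{-k}\le2^{-k}\qquad\text{for }\mu\in\{\gamma,\nu\}.
\]
Since $\tilde r_t$ is a polynomial of degree at most $k^2$, its norms in $L^2(\nu)$ and $L^2(\gamma)$ are equal. Therefore
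\[
\norm{r_t}_{L^2(\nu)}\le2\sqrt d\,4^{-k}+2\cdot2^{-k}\le3\sqrt d\,2^{-k}.
\]
Identity \eqref{eq:error} also gives $\norm{X_T-p_T}\le\sum_{t<T}\norm{r_t}$ for every $y$. Hence
\[
\norm{X_T-p_T}_{L^2(\mu)}\le3T\sqrt d\,2^{-k}\qquad\text{for }\mu\in\{\gamma,\nu\}.
\]

\paragraph{Conclusion.}
A function $h=\chi(\inner{a}{\cdot})$ in $\cH_R$ is $R$-Lipschitz. By the last display and \eqref{eq:taylor}, under either law,
\[
|\E_\mu h(X_T)-\E_\mu\tilde\chi(\inner{a}{p_T})|\le3RT\sqrt d\,2^{-k}+2^{-k}\le4RT\sqrt d\,2^{-k}.
\]
The polynomial $\tilde\chi(\inner{a}{p_T})$ has degree at most $k^2$, so its two expectations agree. \qed

\section{Proof of Theorem~\ref{thm:main}: Deterministic Ground Truth}

We use the following bound of Dalalyan and Karagulyan \cite[Theorem 1]{DK19}. If $V$ is $\alpha$-strongly convex, $\nabla V$ is $\kappa$-Lipschitz, $\eta\le2/(\alpha+\kappa)$, and $G\sim\gamma$, then
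\begin{equation}\label{eq:DK}
\cW_2(X_T(G),P)\le(1-\alpha\eta)^T\,\cW_2(\delta_0,P)+2(\kappa/\alpha)\sqrt{\eta d}.
\end{equation}
Our step size satisfies $\eta\le1/\kappa\le2/(\alpha+\kappa)$. Fix $h\in\cH_R$. There are four sources of error.

\paragraph{Langevin bias.}
From $\E_P\nabla V(Z)=0$ and $|\phi_l'|\le1$ we get $\norm{\E_PZ}\le LR$. Strong log-concavity gives $\operatorname{Cov}_P(Z)\preceq\alpha^{-1}I$. Thus $\cW_2(\delta_0,P)\le\rho$. Since $h$ is $R$-Lipschitz, \eqref{eq:DK} and \eqref{eq:params} give $|\E h(X_T(G))-\E_Ph(Z)|\le\eps/2$.

\paragraph{Limited independence.}
Draw $f_1,\dots,f_B$ uniformly and independently. For the analysis only, draw independent uniform variables $U_{bi}\in(0,1)$, and set $Y_{bi}=\Phi^{-1}((f_b(z_i)+U_{bi})/2^m)$. The values of $f_b$ at any $2k^2$ or fewer distinct points are independent and uniform. Hence $Y_1,\dots,Y_B$ are independent vectors whose moments match those of $\gamma$ up to degree $2k^2$.

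Replace the $Y_b$ by independent standard Gaussian vectors one at a time, and apply Proposition~\ref{prop:replace} conditionally on the others. This gives
\[
\Big|\E h\Big(X_T\Big(B^{-1/2}\sum_bY_b\Big)\Big)-\E h(X_T(G))\Big|\le8BRT\sqrt d\,2^{-k}\le\eps/4.
\]

\paragraph{Quantization.}
The algorithm replaces $Y_{bi}$ by the median $\hat Y_{bi}$ of its quantile cell. The bounded cells contribute at most $2^{-m}\cdot2\Phi^{-1}(1-2^{-m})\le2\cdot2^{-m/2}$ to $\E|Y_{bi}-\hat Y_{bi}|$, by Chebyshev's inequality. A median minimizes mean absolute deviation, so each of the two unbounded cells contributes at most $\E[|Y_{bi}|\mathbf 1_{\rm cell}]\le2^{-m/2}$. The noise vector thus moves by at most $4N\sqrt B\,2^{-m/2}$ in expectation. By Proposition~\ref{prop:deriv}, $h\circ X_T$ is $\Lambda$-Lipschitz, so this costs at most $\eps/8$.

\paragraph{Rounding and running time.}
Rounding the output costs at most $\eps/8$, which brings the total to $\eps$. Each step of \eqref{eq:ula} is $1$-Lipschitz in $X_t$, so it suffices to perform each step with error at most $\eps/(8RT)$.

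We have $\log T=O(\lambda)$, and hence $k=O(\lambda)$, $m=O(\lambda)$, and $B=O(R^2\alpha^{-3}\lambda^2)$. The choice of $m$ ensures $2^m\ge N$. A tuple $(f_1,\dots,f_B)$ is specified by $2k^2mB=O(R^2\alpha^{-3}\lambda^5)$ bits, and each run takes time $e^{O(\lambda)}$. \qed

\section{Proof of Corollary~\ref{cor:measures}: Two-sided Quality Measures}

Each quantity obeys the triangle inequality and can be computed between two finite samples in polynomial time. It therefore suffices to make it at most $\eps/2$ between $Q^*$ and $P$. We apply Theorem~\ref{thm:main} with an accuracy $\eps'=e^{-O(\lambda)}$. For the mean and the predictive probabilities, $\eps'=\eps/(2\sqrt d)$ suffices.

For second moments, fix a unit vector $a$, and unroll \eqref{eq:ula}:
\[
X_T=\sum_{t<T}(1-\eta)^{T-1-t}\Big(\sqrt{2\eta}\,g_t-\eta\sum_lw_l\phi_l'(\inner{w_l}{X_t})\Big).
\]
The drift part has norm at most $LR$. The noise part of $\inner{a}{X_T}$ is a linear combination of the $\hat Y_{bi}$ whose squared coefficients sum to at most $2$. These variables are symmetric and $4$-wise independent. They satisfy $\E\hat Y_{bi}^4\le2\E Y_{bi}^4=6$, because $|Y_{bi}|\ge|\hat Y_{bi}|$ on half of each cell. Hence $\E_{Q^*}\inner{a}{X}^4=O(\rho^4)$ for every $\eps'$. Strong log-concavity gives the same bound under $P$. Now apply
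\[
\big|u^2-2(1-\cos\tau u)/\tau^2\big|\le\tau^2u^4/12
\]
with $\tau=(\eps')^{1/4}$. It shows that $|\E_{Q^*}\inner{a}{X}^2-\E_P\inner{a}{Z}^2|=O(\rho^4\sqrt{\eps'})$. The Frobenius error is at most $\sqrt d$ times this, so $\eps'=e^{-O(\lambda)}$ suffices.

For the MMD, Bochner's formula gives
\[
\mathrm{MMD}(Q^*,P)^2=\E_\omega\big|\E_{Q^*}e^{i\inner{\omega}{X}}-\E_Pe^{i\inner{\omega}{Z}}\big|^2,\qquad\omega\sim\mathcal N(0,I/d).
\]
We have $\Pr(\norm{\omega}>1+s)\le e^{-s^2/2}$. Apply Theorem~\ref{thm:main} with $R+s$ in place of $R$, where $s^2=2\log(32/\eps^2)$, and with $\eps'=\eps/4$. Then $\mathrm{MMD}(Q^*,P)^2\le2(\eps')^2+4e^{-s^2/2}=\eps^2/4$, and $(R+s)^2=O(R^2\lambda)$. \qed

\section{Proof of Corollary~\ref{cor:evidence}: Normalizing Constants}

Let $\ell(x)=\sum_l\phi_l(\inner{w_l}{x})$, and let $P_\beta$ have potential $\frac12\norm{x}^2+\beta\ell(x)$ for $\beta\in[0,1]$. Its Hessian is $(1-\beta)I+\beta\nabla^2V$, so $P_\beta$ is $(R,\alpha)$-admissible with the functions $\beta D_l$. Moreover,
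\[
\log\mathcal Z=-\int_0^1\E_{P_\beta}[\ell]\,d\beta,\qquad
\Big|\frac{d}{d\beta}\E_{P_\beta}[\ell]\Big|=\operatorname{Var}_{P_\beta}(\ell)\le L^2R^2/\alpha,
\]
by the Poincar\'e inequality. A Riemann sum with $\lceil2L^2R^2/(\alpha\eps)\rceil$ nodes has error at most $\eps/2$. Each term of $\ell$ lies in $\cH_R$, so it remains to apply Theorem~\ref{thm:main} at each node with accuracy $\eps/(4L)$. \qed

\section{Proof of Theorem~\ref{thm:hard}: Completeness of Posterior Means}\label{app:hard}

For membership in prBPP, apply \eqref{eq:DK} with $\alpha=1$ and $\kappa=2$. The initial distance is at most $\norm{\operatorname{proj}_\cK(0)}+\sqrt d$, whose logarithm is polynomial in the input length, and $\operatorname{Var}(Z_1)\le1$. Averaging a constant number of runs of polynomial length therefore estimates $\E Z_1$ to any fixed accuracy with probability at least $2/3$. Finite precision suffices because each step is $1$-Lipschitz.

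For hardness, we start from the standard prBPP-complete problem: given a circuit $C:\{\pm1\}^r\to\{\pm1\}$ with mean $\mu$ on uniform inputs, decide whether $\mu\ge\frac13$ or $\mu\le-\frac13$. The notation in the rest of this appendix is independent of the earlier ones.

\begin{lemma}[Stable Linear Simulation]\label{lem:lp}
Given $C$, one can construct in polynomial time a polytope $\cK_C\subseteq[-1,1]^r\times[-1,1]^{r'}$ with the following two properties for every $s\in\{\pm1\}^r$. Some $(u,v)\in\cK_C$ has $u=s$, and every $(u,v)\in\cK_C$ satisfies
\[
|v_1-C(s)|\le4\norm{u-s}_1.
\]
\end{lemma}

\subsection{Constructing the Posterior}

Let $\theta\in(0,1)$ be a small absolute rational constant, and put $a=\theta/r$, $n=\lceil r^2/\theta^3\rceil$, and $b=1/(nr')$. Define
\[
\cK=\Big\{\big(w_0,(au^i)_{i\le n},(bv^i)_{i\le n}\big)\ :\ (u^i,v^i)\in\cK_C,\ \ w_0=\frac4n\sum_iv_1^i\Big\}.
\]
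Write $x=(x_0,\xi,\zeta)$ in the same blocks, so that $x_0$ is the first coordinate. Then $p_\cK(x)\propto\exp(-\norm{x}^2+\Gamma(x))$, where
\[
\Gamma(x)=\max_{w\in\cK}\big(\inner{x}{w}-\tfrac12\norm{w}^2\big).
\]
The maximum is attained at $w=\operatorname{proj}_\cK(x)$. The score has mean zero, so $\E x_0=\frac12\E w_0$ for this maximizer. It suffices to prove $\E_{P_\cK}|w_0/4-\mu|\le\frac1{12}$, since then $|\E x_0-2\mu|\le\frac16$.

The objective defining $\Gamma$ differs from $J(\xi,u)=a\inner{\xi}{u}-\frac{a^2}2\norm{u}^2$ by at most
\[
\ell(x)=4|x_0|+b\norm{\zeta}_1+9.
\]
Let $\Gamma_0(\xi)=\max_{u\in[-1,1]^{nr}}J(\xi,u)$. By Lemma~\ref{lem:lp} and convexity, every $u$ in the cube is feasible. Hence $|\Gamma-\Gamma_0|\le\ell$, and the maximizer satisfies $\Gamma_0(\xi)-J(\xi,u)\le2\ell(x)$.

Let $P_0$ have density proportional to $\exp(-\norm{x}^2+\Gamma_0(\xi))$. Its coordinates are independent. Those of $x_0$ and $\zeta$ are $\mathcal N(0,\frac12)$, and those of $\xi$ have an even density bounded by $e^{1/4}/\sqrt\pi<1$. Since $b\norm{\zeta}_1$ is an average, Jensen's inequality gives $\E_{P_0}e^{2\ell}=O(1)$. Also $dP_\cK/dP_0\le\exp(\ell+\E_{P_0}\ell)$. Thus
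\begin{equation}\label{eq:transfer}
\E_{P_\cK}|f|=O(\norm{f}_{L^2(P_0)})\qquad\text{for every }f.
\end{equation}

Let $s^i=\operatorname{sign}(\xi^i)$. Under $P_0$ these are independent uniform inputs. Call $i$ bad if some coordinate of $\xi^i$ has absolute value below $2a$, which has probability at most $4\theta$. Every block contributes a nonnegative amount to $\Gamma_0-J$, and a block that is not bad contributes at least $a^2\norm{u^i-s^i}_1$. By Lemma~\ref{lem:lp},
\[
\Big|\frac{w_0}4-\mu\Big|\le\Big|\frac1n\sum_iC(s^i)-\mu\Big|+\frac{2\,\#\{i\text{ bad}\}}n+\frac{8\ell(x)}{a^2n}.
\]
The right side has $L^2(P_0)$ norm at most $n^{-1/2}+4\sqrt\theta+O(\theta)$. By \eqref{eq:transfer}, a sufficiently small $\theta$ completes the reduction.

\subsection{Proof of Lemma~\ref{lem:lp}}

We may assume that gates have fan-in at most two and that the output is a gate. Let $|C|$ be the number of wires, counting inputs and gates. Let $m\ge2$ be the least power of two with $m^m\ge|C|$, and put $q=8m^3$. Then $m^m\le|C|^4$ and $q^m\le|C|^{24}$. Pad the circuit with copy gates to $m^m$ wires. Identify the wires, in topological order, with the leaves of the complete $m$-ary tree of depth $m$, read from left to right. A node $v$ has depth $|v|$ and children $vi$ for $0\le i<m$.

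\paragraph{Views.}
For $z\in\F_2^{m^m}$ and $\rho,\tau\in\F_q^{\{0,\dots,m-1\}}$, define $H_t=z_t$ at each leaf $t$, and at each internal node $v$ define
\[
H_v=\sum_{i<m}H_{vi}\,\rho_{|v|}^{\,i},\qquad G_{vi}=\sum_{i'<i}H_{vi'}\,\tau_{|v|}^{\,i'}\qquad(0^0=1).
\]
The \emph{view} $(\rho,\tau,v)$ lists $H_{v'}$ and $G_{v'}$ for all non-root nodes $v'$ on the path from the root to $v$, including $v$. It also lists $H_{vi}$ for the children of $v$, if there are any. A view is an $\F_2$-linear function of $z$ with at most $q^{3m}$ values, and there are polynomially many views.

Let $\cC_j$ be the cone of sums of nonnegative real functions of $z$, each determined by $j$ views. Write $f\succeq_jf'$ if $f-f'\in\cC_j$. These cones increase with $j$, are invariant under translations of $z$, and satisfy $\cC_i\cC_j\subseteq\cC_{i+j}$.

Regard $z_t$ as a real number in $\{0,1\}$. Put $c_t=(1-z_{t'})(1-z_{t''})$ if $t$ is a gate reading $t'$ and $t''$, which may coincide, and put $c_t=1$ if $t$ is an input. We will prove that every wire $o$ satisfies
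\begin{equation}\label{eq:induction}
4\sum_tz_tc_t\ \succeq_4\ z_o.
\end{equation}
Let $\pi_v$ be the indicator that $G_{v'}=0$ and $H_{v'}\ne0$ for all non-root nodes $v'$ on the path to $v$. A bar denotes the average over $(\rho,\tau)$. Put $S=\sum_t\bar\pi_t$ and $S_{<t}=\sum_{t'<t}\bar\pi_{t'}$, with sums over leaves. Note that $z_t\succeq_1\bar\pi_t\succeq_10$.

\paragraph{An upper bound on $S$.}
Let $v$ be an internal node of depth $j$. The function $\pi_v$ does not involve $\tau_j$. If the child $vi$ has a left sibling with nonzero $H$, then $G_{vi}$ is a nonzero polynomial in $\tau_j$ of degree less than $m$, and it vanishes with probability at most $m/q$. Therefore
\[
(1+m^2/q)\,\pi_v\ \succeq_1\ \E_{\tau_j}\sum_i\pi_{vi},
\]
as both sides are determined by the view at $v$. Average over $(\rho,\tau)$, sum over each level, and use $(1+m^2/q)^m\le e^{1/8}$. This gives
\begin{equation}\label{eq:upper}
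\tfrac76\ \succeq_1\ S.
\end{equation}

\paragraph{A lower bound on partial sums.}
If $v$ is a non-root internal node with $\pi_v=1$, then some child has nonzero $H$, and the first such child has $\pi=1$. Thus $\sum_i\pi_{vi}\succeq_1\pi_v$. By iteration, $\sum_{t\text{ below }v}\pi_t\succeq_1\pi_v$ for every non-root $v$.

Let $o_0,\dots,o_m=o$ be the path to a leaf $o$, and let $I_j$ be the indicator that $H_{o_j},\dots,H_{o_m}$ are all nonzero. Considering again the first child with nonzero $H$, we have
\[
I_1\pi_{o_{j+1}}+\sum_{v\text{ left sibling of }o_{j+1}}\pi_v\ \succeq_2\ I_1\pi_{o_j}\qquad(0\le j<m),
\]
using the views at $o$ and $o_j$. Summing over $j$ and applying the previous paragraph gives $\sum_{t\le o}\pi_t\succeq_2I_1$.

The function $I_{j+1}$ and the values of $H$ at the children of $o_j$ do not involve $\rho_j$. If $I_{j+1}=1$, then $H_{o_j}$ is a nonzero polynomial in $\rho_j$ of degree less than $m$. Hence $\E_{\rho_j}I_j\succeq_2(1-m/q)I_{j+1}$, using the same two views. Since $I_m=z_o$ and $(1-m/q)^m\ge\frac56$, we conclude that
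\begin{equation}\label{eq:lower}
\sum_{t\le o}\bar\pi_t\ \succeq_2\ \tfrac56z_o.
\end{equation}

\paragraph{Proof of \eqref{eq:induction}.}
If $t$ is a gate reading $t'$ and $t''$, then \eqref{eq:lower} gives
\[
S_{<t}=z_{t'}S_{<t}+(1-z_{t'})S_{<t}\ \succeq_3\ \tfrac56\big(z_{t'}+(1-z_{t'})z_{t''}\big)=\tfrac56(1-c_t).
\]
The relation $S_{<t}\succeq_3\frac56(1-c_t)$ is trivial for inputs. Using \eqref{eq:upper}, we obtain
\[
\tfrac76S\ \succeq_2\ S^2\ \succeq_2\ 2\sum_t\bar\pi_tS_{<t}\ \succeq_4\ \tfrac53\sum_t\bar\pi_t(1-c_t)\ \succeq_3\ \tfrac53\Big(S-\sum_tz_tc_t\Big).
\]
Rearranging and applying \eqref{eq:lower} once more gives $\frac53\sum_tz_tc_t\succeq_4\frac12S\succeq_2\frac5{12}z_o$. This is \eqref{eq:induction}.

\paragraph{The polytope.}
Introduce a variable $w_\beta$ for each nonzero $\F_2$-linear form $\beta$ that is determined by four views. Every function $f$ in the span of $\cC_4$ has a Fourier expansion $f(y)=\hat f(0)+\sum_\beta\hat f(\beta)(-1)^{\beta(y)}$ over these forms. Put $\tilde\E f=\hat f(0)+\sum_\beta\hat f(\beta)w_\beta$. Encode the value of wire $t$ as $(-1)^{y_t}$, and define $\cK_C$ by the following constraints:
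\begin{itemize}
\item $\tilde\E f\ge0$ whenever $f$ is the indicator of a joint level set of four views;
\item $\tilde\E E_t=0$ for each gate $t$, where $E_t(y)$ indicates that $y$ violates that gate.
\end{itemize}
These constraints can be listed in polynomial time by linear algebra over $\F_2$. They make $\tilde\E$ nonnegative on $\cC_4$. Applying this to $1\pm(-1)^{\beta(y)}$ shows that $|w_\beta|\le1$. Write $w_t$ for the variable of the form $y\mapsto y_t$. Let $u$ collect the variables of the input wires and $v$ all the others, with $v_1=w_o$ for the output wire $o$.

Fix $s$, and let $y^*$ be the evaluation of the circuit on $s$. The point $w_\beta=(-1)^{\beta(y^*)}$ is feasible and has $u=s$. Now take any feasible point, and substitute $z=y+y^*$ in \eqref{eq:induction}. If $z_tc_t=1$ at a gate $t$, then $y$ agrees with $y^*$ on the wires that $t$ reads but not on $t$, so it violates the gate. Thus $E_t\succeq_3z_tc_t$, and $\tilde\E[z_tc_t]\le0$. It follows that $\tilde\E z_o\le4\sum_{t\text{ input}}\tilde\E z_t$. Since $\tilde\E z_t=\frac12|w_t-(-1)^{y_t^*}|$, this is the claimed inequality. \qed

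\section{Proof of Corollary~\ref{cor:barrier}: Certifiers Imply Circuit Lower Bounds}

If $\E_{P_\cK}Z_1\ge\frac12$, the certifier accepts some sample of quasi-polynomial length, and that sample has $\E_QX_1>0$. If $\E_{P_\cK}Z_1\le-\frac12$, it accepts no sample with $\E_QX_1>0$. By Theorem~\ref{thm:hard}, prBPP is then contained in nondeterministic quasi-polynomial time, and therefore so is MA. Impagliazzo, Kabanets, and Wigderson \cite{IKW02} proved that $\mathrm{NEXP}\subset\mathrm{P/poly}$ implies $\mathrm{NEXP}=\mathrm{MA}$. That equality would now contradict the nondeterministic time hierarchy theorem.

For the second claim, the estimator at the start of Appendix~\ref{app:hard} distinguishes an error of at most $\frac14$ from an error of at least $\frac12$. This promise problem lies in prBPP, and a deterministic polynomial-time algorithm for it is the required certifier. \qed

\end{document}
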